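\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\A}{\mathbf{A}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{mydef}[theorem]{Definition}

\begin{document}

\title{On the stability of randomized {\it a priori} sampling:\\ zero forcing sets and random sensors}
\author{Claude}
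\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensors placed on a zero forcing set of a graph determine every null vector of every matrix with that graph. However, errors in their readings can be amplified exponentially in the propagation time. We determine how much of this amplification can be removed by extra sensors that are also placed without knowing the matrix.

Add $k$ uniformly random vertices to any zero forcing set of any graph on $n$ vertices. Suppose that the degrees and the ratios of nonzero entries within each row are bounded, and that the matrix does not depend on the random choice. We show that, with high probability as $k$ grows, errors are amplified by at most $k^{O(n/k)}$, whatever the propagation time. In particular, any fixed density of random sensors makes the amplification polynomial in $n$. For Hermitian matrices, a polynomial bound holds for all eigenvectors at once.

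The bound is optimal, and randomness is necessary. For each fixed $\beta>0$, all large $k$, and $n/k$ large, we construct a connected graph of maximum degree at most $11$ and zero forcing number less than $k$ with the following properties. Every randomized placement of $2k$ sensors has amplification $k^{\Omega(n/k)}$ with high probability for some matrix with bounded ratios. Every deterministic placement has amplification at least $2^{n/k^{\beta}}$ for some such matrix.
\end{abstract}

\section{Introduction}

Zero forcing is a coloring process on a graph $G=(V,E)$. A set $S$ of vertices starts out blue and the others are white. Whenever a blue vertex has exactly one white neighbor, it may {\it force} that neighbor to become blue. If every vertex can be made blue in this way, then $S$ is a {\it zero forcing set}. The least size of such a set is the {\it zero forcing number} $Z(G)$. The {\it propagation time} $pt(G,S)$ is the number of rounds needed when all available forces are made in each round \cite{hogben}.

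Throughout, $G$ has $n$ vertices and maximum degree $\Delta$, and $F$ is $\mathbb{R}$ or $\mathbb{C}$. We write $\mathcal{S}_F(G)$ for the set of $n\times n$ matrices over $F$ whose off-diagonal entries are nonzero exactly on the edges of $G$. The diagonal is free, and symmetry is assumed only where stated. The process was designed to have the following property.

\begin{prop}[AIM Group (2008) \cite{aim}]
If $S$ is a zero forcing set of $G$ and $\A\in\mathcal{S}_F(G)$, then every solution of $\A\vx=\vzero$ is determined by its restriction $\vx_S$.
\end{prop}

A zero forcing set is thus a safe place for sensors when the wiring of a system is known and its coefficients are not. The same property underlies the use of zero forcing in quantum control \cite{bg} and in the controllability of networks \cite{mzc}. Kenter and Lin \cite{kl} called this {\it a priori} sampling and asked what happens when the readings are inexact. They considered both worst-case errors and independent random errors. The following quantities describe the two cases; see Section \ref{sec:meaning}.

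\begin{mydef}[Error amplification and row growth]
For $\A\in\mathcal{S}_F(G)$, $W\subseteq V$, and $v\in V$, let
\begin{align*}
\err(\A,W)&:=\sup\{\|\vx\|_\infty : \A\vx=\vzero,\ \|\vx_W\|_\infty\le 1\},\\
\gamma_v(\A,W)&:=\sup\{|\vx_v| : \A\vx=\vzero,\ \|\vx_W\|_2\le 1\}.
\end{align*}
The {\it row growth} of $\A$ is
\[ L(\A):=\max_{(u,v):\,\{u,v\}\in E}\ \sum_{w\ne v}\left|\frac{\A_{uw}}{\A_{uv}}\right|. \]
\end{mydef}

As in \cite{kl}, let $\kappa'(\A)$ be the largest ratio between the absolute values of two nonzero entries in one row. Then $L(\A)\le\kappa'(\A)\Delta$. The main theorem of \cite{kl} gives
\begin{equation}\label{eq:kl}
\err(\A,S)\le[\kappa'(\A)\Delta]^{pt(G,S)}
\end{equation}
for every zero forcing set $S$, and a path shows that the error can be exponential in $n$.

Propagation can be made faster by adding vertices to $S$, a trade-off studied under the name of throttling \cite{by}. Kenter and Lin closed their paper by asking whether a few extra vertices can substantially lower their error bounds, and what the right trade-off between sensors and error is. We study these questions for the true error.

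\begin{problem}[The cost of stable a priori sampling]\label{prob}
Given $G$ and $k$, choose a set $W$ of at most $Z(G)+k$ vertices with no knowledge of $\A\in\mathcal{S}_F(G)$. How small can one guarantee $\err(\A,W)$ to be?
\end{problem}

In view of (\ref{eq:kl}), the natural plan is to use the extra vertices to shorten the propagation time. We will see that this plan fails on some graphs, even when $k$ is linear in $n$. Our main result is that choosing the extra vertices at random succeeds on every graph.

\begin{theorem}[Random sensors give stability]\label{main}
Let $S$ be a zero forcing set of $G$, and let $1\le k\le n-|S|$. Fix $\A\in\mathcal{S}_F(G)$ and put $\Lambda:=L(\A)+2$. Let $R$ be a uniformly random $k$-element subset of $V\setminus S$, and let $W=S\cup R$. Then for every $t\ge0$,
\begin{enumerate}
\item the expected number of vertices $v$ with $\gamma_v(\A,W)>\Lambda^t$ is at most $6n\,e^{-kt/n}$;
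\item the probability that some vertex $v$ has $\gamma_v(\A,W)>\Lambda^t$ is at most $8k\,e^{-kt/n}$.
\end{enumerate}
In particular, for $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\err(\A,W)\le\sqrt{n}\,[\kappa'(\A)\Delta+2]^{\frac nk\ln\frac{8k}{\delta}}.
\end{equation}
\end{theorem}

To read the theorem, suppose that $\kappa'(\A)\Delta$ is bounded and $k=pn$ for a small constant $p$. The bound (\ref{eq:main}) is then $(n/\delta)^{O(1/p)}$, a polynomial. Part 1 says more about independent errors: apart from an expected fraction $6e^{-pt}$ of the vertices, the standard deviation grows by a factor of at most $\Lambda^t$, however large the graph is. The estimate that achieves these bounds is ordinary least squares. The sampling remains {\it a priori}, since the law of $W$ does not involve $\A$. What we require is that $\A$ is not chosen in response to $R$.

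Since $\ln n\le\frac nk\ln(8k)$, the bound (\ref{eq:main}) is $k^{O(n/k)}$ when $k\ge2$, $\delta=1/k$, and $\kappa'(\A)\Delta$ is bounded. Our second result shows that no other distribution does better in general, and that every deterministic choice can be far worse.

\begin{theorem}[The bound is optimal and randomness is necessary]\label{lower}
For every $0<\beta<1$ there is $c>0$ such that the following holds for all integers $n,k$ with $1/c\le k\le cn$. There is a connected graph $G$ on $n$ vertices with $\Delta\le11$ and $Z(G)\le k^{1-\beta/5}$ that has the two properties below. Here $\mathcal{A}$ is the set of symmetric matrices $\A\in\mathcal{S}_{\mathbb{R}}(G)$ with $\kappa'(\A)\le18$.
\begin{enumerate}
\item For every set $W$ of at most $2k$ vertices, some $\A\in\mathcal{A}$ has $\err(\A,W)\ge2^{n/k^{\beta}}$. Consequently, every zero forcing set of size at most $2k$ has propagation time at least $n/(8k^{\beta})$.
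\item For every probability distribution on sets $W$ of at most $2k$ vertices, some fixed $\A\in\mathcal{A}$ has $\err(\A,W)\ge k^{cn/k}$ with probability at least $1-1/k$.
\end{enumerate}
\end{theorem}

Hence, for $\Delta\le11$, $\kappa'\le18$, and $k$ in this range, the worst-case answer to Problem \ref{prob} with randomness allowed is $k^{\Theta(n/k)}$. When $k$ is a small constant times $n$, random sensors have polynomial error, while every deterministic choice can have error $2^{n^{1-\beta}}$. On these graphs the random set of Theorem \ref{main} still has propagation time at least $n^{1-\beta}/8$, so its stability cannot be derived from (\ref{eq:kl}).

The closest earlier work is \cite{kl}. Its refinements of (\ref{eq:kl}), the error and variance polynomials, analyze back substitution, and their degrees grow with the propagation time. Curtis, Gan, Haddock, Lawrence, and Spiro \cite{random} studied when a random set is a zero forcing set, which concerns exact recovery. Bordenave \cite{bordenave} recently used a quantitative form of monotone labelling, a close relative of zero forcing, to extend the Craig--Simon bound \cite{cs} on the density of eigenvalues in short intervals. Those results count approximate null vectors, whereas we need to control their entries.

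Two ideas in the proof of Theorem \ref{main} come from elsewhere. One is that random observations can only reveal a bounded amount of information per vertex, as in Montanari's pinning lemma \cite{montanari}. The other is to compare sampled coordinates with unsampled ones, as in the analysis of uniform row sampling by Cohen et al.\ \cite{cohen}. Used directly, these ideas bound the average of $\ln\gamma_v$. The new step is Lemma \ref{volume}, a determinant inequality that holds separately at every error level and so yields an exponential tail. The setting is also related to Kalman filtering with randomly lost observations \cite{sinopoli}, although we assume neither a fixed state dimension nor time invariance. The proof of Theorem \ref{lower} is built on Schnitger's depth-robust digraphs \cite{schnitger}.

\section{Zero Forcing as a Triangular System}

\subsection{The two measures of error}\label{sec:meaning}

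Let $W$ be a zero forcing set, let $\A\vx=\vzero$, and let $\vx'_W$ be the readings.

Suppose each reading is off by at most $\varepsilon$. No estimate can guarantee an error below $\err(\A,W)\varepsilon$ in every entry, because a null vector that is at most $\varepsilon$ in absolute value on $W$ and its negative can both produce the readings $\vzero$. Conversely, extending each functional $\vx_W\mapsto\vx_v$ to $F^W$ by the Hahn--Banach theorem gives a linear estimate with this guarantee.

The {\it least squares estimate} is the null vector $\hat\vx$ that minimizes $\|\hat\vx_W-\vx'_W\|_2$. It is obtained by projecting $\vx'_W$ orthogonally onto the restrictions of null vectors, so the functional $\vx'_W\mapsto\hat\vx_v$ has Euclidean norm $\gamma_v(\A,W)$. If the reading errors are independent with mean $0$ and variance $\varepsilon$, then $\hat\vx_v$ is unbiased and has variance $\gamma_v(\A,W)^2\varepsilon$. If they are at most $\varepsilon$ in absolute value, then $|\hat\vx_v-\vx_v|\le\sqrt n\,\gamma_v(\A,W)\varepsilon$. Likewise, directly from the definitions,
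\begin{equation}\label{eq:compare}
\err(\A,W)\le\sqrt n\,\max_v\gamma_v(\A,W).
\end{equation}

\subsection{Prediction errors}\label{sec:tri}

Fix a zero forcing set $S$ and a matrix $\A\in\mathcal{S}_F(G)$. Write $L=L(\A)$ and $\Lambda=L+2$. Perform the forces from $S$ one at a time. Label the vertices $1,\dots,n$ so that $S$ comes first and the other vertices follow in the order in which they are forced. Define a matrix $\T$ by
\[ \T_{ij}=\begin{cases} \I_{ij} & \text{if } i\in S,\\ \A_{uj}/\A_{ui} & \text{if $u$ forces $i$.}\end{cases} \]
When $u$ forces $i$, all other vertices of the closed neighborhood of $u$ are already blue. Therefore $\T$ is lower triangular, and
\begin{equation}\label{eq:T}
\T_{ii}=1,\qquad \sum_{j<i}|\T_{ij}|\le L .
\end{equation}
If $\A\vx=\vzero$, then $\T\vx$ agrees with $\vx$ on $S$ and vanishes elsewhere.

Let $\xi_1,\dots,\xi_n,\zeta_1,\dots,\zeta_n$ be an orthonormal basis of $F^{2n}$. Define vectors $\va_1,\dots,\va_n$ recursively by
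\begin{equation}\label{eq:a}
\sum_{j\le i}\T_{ij}\va_j=\xi_i .
\end{equation}

\begin{mydef}[Prediction error]
For $R\subseteq V\setminus S$ and $i\in V$, let
\[ \cP_i:=\operatorname{span}\{\va_j+\zeta_j: j\in R,\ j<i\},\qquad \sigma_i:=\dist(\va_i,\cP_i),\qquad \theta_i:=\log_\Lambda\sigma_i . \]
\end{mydef}

One may think of $\xi_i$ as noise in the $i$-th equation and of $\zeta_i$ as noise in the $i$-th sensor. Then $\sigma_i$ is the error in predicting the $i$-th entry from the earlier sensors in $R$. We have $\sigma_i\ge1$, because $\xi_i$ has coefficient $1$ in $\va_i$ and is orthogonal to $\cP_i$.

\begin{prop}\label{basic}
The prediction errors have the following properties.
\begin{enumerate}
\item $\theta_i$ depends on $R$ only through $R\cap\{1,\dots,i-1\}$, and it does not increase when $R$ grows.
\item $\theta_i=0$ for $i\in S$, and $\theta_i\le1+\max_{j<i}\theta_j$ for $i>1$.
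\item Every $\vx\in F^n$ satisfies $|\vx_i|^2\le\sigma_i^2\left(\|\T\vx\|_2^2+\|\vx_R\|_2^2\right)$. In particular, $\gamma_i(\A,S\cup R)\le\sigma_i$.
\end{enumerate}
\end{prop}

\begin{proof}
Part 1 is immediate. For $i\in S$ we have $\va_i=\xi_i$ and $\cP_i=\{\vzero\}$, so $\theta_i=0$. The spaces $\cP_i$ increase with $i$, so (\ref{eq:T}) and (\ref{eq:a}) give
\[ \sigma_i\le1+L\max_{j<i}\sigma_j\le\Lambda\max_{j<i}\sigma_j . \]
This proves part 2.

For part 3, define a linear functional $\varphi$ by $\varphi(\xi_j)=(\T\vx)_j$ for all $j$, $\varphi(\zeta_j)=-\vx_j$ for $j\in R$, and $\varphi(\zeta_j)=0$ for $j\notin R$. Since $\T$ is invertible, (\ref{eq:a}) gives $\varphi(\va_j)=\vx_j$ for all $j$. Thus $\varphi$ vanishes on $\cP_i$, and $|\vx_i|\le\|\varphi\|\sigma_i$. This is the stated inequality. If $\A\vx=\vzero$, then $\|\varphi\|=\|\vx_{S\cup R}\|_2$.
\end{proof}

\section{Proof of the Main Result}

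We keep the notation of Section \ref{sec:tri} and write $y_+=\max(y,0)$. The first lemma involves no randomness. It says that the total amount by which the sampled vertices exceed an error level is at most the number of all vertices above that level.

\begin{lemma}[A determinant inequality at every level]\label{volume}
For every $R\subseteq V\setminus S$ and every $t\ge0$,
\[ \sum_{i\in R}(\theta_i-t)_+\ \le\ \#\{i\in V:\theta_i>t\}. \]
\end{lemma}

\begin{proof}
Let $\lambda=\Lambda^t\ge1$ and $B=\{i:\sigma_i>\lambda\}$. We may assume that $B$ is nonempty. We will build a parallelepiped with one edge for each vertex of $B$ and bound its volume from both sides.

For each $j\notin B$, choose $\vr_j$ with $\va_j-\vr_j\in\cP_j$ and $\|\vr_j\|_2\le\lambda$. Define $\vb_i$ for $i\in B$ recursively by
\begin{equation}\label{eq:b}
\sum_{j\in B}\T_{ij}\vb_j=\xi_i-\sum_{j\notin B}\T_{ij}\vr_j .
\end{equation}
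Subtracting (\ref{eq:b}) from (\ref{eq:a}) gives, for $i\in B$,
\[ \va_i-\vb_i=-\sum_{j\in B,\ j<i}\T_{ij}(\va_j-\vb_j)-\sum_{j\notin B,\ j<i}\T_{ij}(\va_j-\vr_j). \]
By induction on $i$, it follows that
\begin{equation}\label{eq:ab}
\va_i-\vb_i\in\cP_i\qquad\text{for all } i\in B.
\end{equation}
For $i\in B$, put
\[ \vq_i:=\vb_i+\lambda_i\zeta_i,\qquad\text{where}\quad \lambda_i=\begin{cases}1&\text{if } i\in R,\\ \lambda&\text{if } i\notin R.\end{cases} \]
Let $\mathrm{Vol}$ be the square root of the Gram determinant of the vectors $\vq_i$, $i\in B$.

\medskip
Claim 1: $\mathrm{Vol}\ge\lambda^{|B\setminus R|}\prod_{i\in B\cap R}\sigma_i$.

List the vectors indexed by $B\cap R$ first, in increasing order, and then the others. The volume is the product of the distances from each vector to the span of those listed before it.

Let $i\in B\cap R$. For $j\in B\cap R$ with $j<i$, (\ref{eq:ab}) shows that $\vq_j=(\va_j+\zeta_j)-(\va_j-\vb_j)$ lies in $\cP_i$. So the distance contributed by $\vq_i$ is at least
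\[ \dist(\vq_i,\cP_i)=\dist(\va_i+\zeta_i,\cP_i)\ge\sigma_i . \]
The equality uses (\ref{eq:ab}), and the inequality holds because $\zeta_i$ is orthogonal to $\va_i$ and to $\cP_i$.

Now let $i\in B\setminus R$. The vector $\zeta_i$ is orthogonal to every $\va_j$ and every $\cP_j$, hence to every $\vr_j$ and every $\vb_j$. It is therefore orthogonal to $\vq_j$ for $j\ne i$, and it has coefficient $\lambda$ in $\vq_i$. So $\vq_i$ contributes a distance of at least $\lambda$. This proves Claim 1.

\medskip
Claim 2: $\mathrm{Vol}\le(\Lambda\lambda)^{|B|}$.

The principal submatrix of $\T$ indexed by $B$ is triangular with determinant $1$. Hence the volume is unchanged if each $\vq_i$ is replaced by
\[ \sum_{j\in B}\T_{ij}\vq_j=\xi_i-\sum_{j\notin B}\T_{ij}\vr_j+\sum_{j\in B}\T_{ij}\lambda_j\zeta_j . \]
By (\ref{eq:T}), this vector has norm at most $1+\lambda(1+L)\le\Lambda\lambda$. Claim 2 follows from Hadamard's inequality.

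\medskip
Together the claims give $\prod_{i\in B\cap R}(\sigma_i/\lambda)\le\Lambda^{|B|}$. Take logarithms to base $\Lambda$.
\end{proof}

When $R$ is random, the sampled vertices are representative of all vertices, and the lemma becomes a differential inequality.

\begin{prop}\label{tail}
Let $1\le k\le n-|S|$, and let $R$ be a uniformly random $k$-element subset of $V\setminus S$. For every $t\ge0$,
\[ \E\,\#\{i:\theta_i>t\}\le6n\,e^{-kt/n}\qquad\text{and}\qquad\Prob\left[\max_i\theta_i>t\right]\le8k\,e^{-kt/n}. \]
\end{prop}

\begin{proof}
Let $N=n-|S|$ and $p=k/N$. We first let $R$ contain each vertex of $V\setminus S$ independently with probability $p$, and write $\E_p$ and $\Prob_p$ for this model. Define
\[ g(t):=\E_p\,\#\{i:\theta_i>t\},\qquad f(t):=\E_p\sum_{i\in V}(\theta_i-t)_+=\int_t^\infty g(y)\,dy . \]
By Proposition \ref{basic}, $\theta_i$ is independent of the event $i\in R$, and $\theta_i=0$ for $i\in S$. Taking expectations in Lemma \ref{volume} therefore gives
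\[ p\,f(t)\le g(t)\qquad\text{for all } t\ge0 . \]
The function $f$ is continuous and piecewise linear, with $f'=-g$ away from finitely many points. So $e^{pt}f(t)$ is nonincreasing. Also $f(0)\le g(0)/p\le N/p$, and hence
\begin{equation}\label{eq:f}
f(t)\le\frac Np\,e^{-pt}.
\end{equation}
Since $g$ is nonincreasing, for $t\ge1/p$ we obtain
\begin{equation}\label{eq:g}
g(t)\le p\,f(t-1/p)\le eN e^{-pt}.
\end{equation}
For $0\le t<1/p$, the bound $g(t)\le eNe^{-pt}$ holds because $g(t)\le N$.

Next let $h=2/p$ and $t\ge h$, and suppose that $\max_i\theta_i>t$. For each integer $q$ with $0\le q\le h$, consider the first vertex $i$ with $\theta_i>t-q$. By part 2 of Proposition \ref{basic}, it has $\theta_i\le t-q+1$. Different values of $q$ thus give different vertices, and
\[ \sum_{i\in V}\bigl(\theta_i-(t-h)\bigr)_+\ \ge\ \sum_{q=0}^{\lfloor h\rfloor}(h-q)\ \ge\ \frac{h^2}{2}. \]
By Markov's inequality and (\ref{eq:f}),
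\begin{equation}\label{eq:max}
\Prob_p\left[\max_i\theta_i>t\right]\le\frac{2f(t-h)}{h^2}\le\frac{e^2}{2}\,k\,e^{-pt}\qquad\text{for } t\ge2/p .
\end{equation}

It remains to pass to sets of size exactly $k$. Let $\Phi$ be a nonnegative function of $R$ that does not increase when $R$ grows. Its mean over the $j$-element sets is nonincreasing in $j$. A binomial random variable with integer mean $k$ has median $k$ \cite{kb}, so $\Prob_p[|R|\le k]\ge1/2$. Hence the mean of $\Phi$ over the $k$-element sets is at most $2\E_p\Phi$.

By part 1 of Proposition \ref{basic}, this applies to the quantities in (\ref{eq:g}) and (\ref{eq:max}). It gives the bounds $2eNe^{-pt}$ and $e^2ke^{-pt}$. The second bound also holds for $t<2/p$, where it exceeds $1$. Finally, $2e<6$, $e^2<8$, $N\le n$, and $p\ge k/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Parts 1 and 2 follow from Proposition \ref{tail}, because $\gamma_i(\A,W)\le\sigma_i=\Lambda^{\theta_i}$. For (\ref{eq:main}), take $t=\frac nk\ln\frac{8k}\delta$ in part 2, and use (\ref{eq:compare}) and $L(\A)\le\kappa'(\A)\Delta$.
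\end{proof}

\section{Notes on Theorem \ref{main}}

\subsection{The random sensors alone are not enough}

Attach two leaves $u$ and $v$ to one end of a long path. This graph has $Z(G)=2$. Its adjacency matrix $\A$ has a null vector equal to $1$ at $u$, $-1$ at $v$, and $0$ elsewhere. A uniformly random $k$-element set $R\subseteq V$ misses both leaves with probability at least $1-2k/n$, and then $\err(\A,R)=\infty$. So the set $S$ cannot be omitted.

\subsection{The constant in the exponent is best possible}\label{sec:constant}

Part 2 of Theorem \ref{main} says that, as $k\to\infty$, with probability tending to $1$,
\[ \max_v\gamma_v(\A,W)\le\Lambda^{(1+o(1))\frac nk\ln k}. \]
The factor $1+o(1)$ cannot be replaced by an absolute constant below $1$.

Fix $\rho>1$ and $b>1$. Let $G$ consist of $m=\lceil bk/\ln k\rceil$ disjoint paths, each with vertices $0,1,\dots,\tau$, where $\tau=k^2$. Let $S$ consist of the vertices labelled $0$. On each path, put $1$ on the edges and use the diagonal
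\[ -\rho,\ -(\rho+\rho^{-1}),\ \dots,\ -(\rho+\rho^{-1}),\ -\rho^{-1}. \]
Then $\Lambda\le\rho+4$, and each path supports the null vector $(1,\rho,\dots,\rho^\tau)$.

With probability tending to $1$, a sequence of $k$ independent uniform vertices of $V\setminus S$ has no repetition. Since $k=(1/b+o(1))m\ln m$, the coupon collector theorem shows that it also misses some path with probability tending to $1$. So the same is true of $R$. The last vertex $v$ of a missed path has $\gamma_v(\A,W)=\rho^\tau$, and $\tau=(1/b+o(1))\frac nk\ln k$. Now take $b$ close to $1$ and $\rho$ large.

\section{Beyond Null Vectors: Eigenvectors and Dynamics}

Applications to control require one set of sensors to detect all eigenvectors, including approximate ones. For Hermitian matrices, random sensors do this at little extra cost. We normalize the matrix so that its entries on edges have absolute value at least $1$.

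\begin{theorem}[All eigenvectors at once]\label{eigen}
Let $G$, $S$, $k$, and $W$ be as in Theorem \ref{main}. Fix a Hermitian matrix $\bH\in\mathcal{S}_{\mathbb{C}}(G)$ with $|\bH_{uv}|\ge1$ on every edge and $\sum_v|\bH_{uv}|\le\rho$ for every $u$. For $0<\delta<1$, put
\[ \Gamma:=\sqrt n\,(2\rho+2)^{\frac nk\ln\frac{8kn}{\delta}} . \]
With probability at least $1-\delta$, the following hold for all $\vx\in\mathbb{C}^n$ and $z\in\mathbb{C}$:
\begin{gather}
\|\vx\|_2^2\le\Gamma^2\left(\|\vx_W\|_2^2+4\|(\bH-z\I)\vx\|_2^2\right),\label{eq:hautus}\\
\int_0^{9\Gamma}\left\|(e^{-\mathrm{i}t\bH}\vx)_W\right\|_2^2\,dt\ge\frac2\Gamma\,\|\vx\|_2^2.\label{eq:obs}
\end{gather}
\end{theorem}

If $\rho$, $\delta$, and $k/n$ are fixed, then $\Gamma$ is polynomial in $n$. In that case, (\ref{eq:hautus}) says that every unit eigenvector has at least inverse polynomial mass on $W$. Inequality (\ref{eq:obs}) says that the quantum walk generated by $\bH$ is observable from $W$ in polynomial time with polynomial loss.

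\begin{proof}
Let $\mu$ be an eigenvalue of $\bH$, and apply Section \ref{sec:tri} to $\A=\bH-\mu\I$. Since $|\mu|\le\rho$, we have $L(\A)\le2\rho$. Each vertex forces at most once, and the entries by which we divide have absolute value at least $1$. Hence
\[ \|\T\vx\|_2^2\le\|\vx_S\|_2^2+\|(\bH-\mu\I)\vx\|_2^2 . \]
Apply Proposition \ref{tail} with $t=\frac nk\ln\frac{8kn}\delta$, and sum part 3 of Proposition \ref{basic} over all vertices. With probability at least $1-\delta/n$,
\begin{equation}\label{eq:mu}
\|\vx\|_2^2\le\Gamma^2\left(\|\vx_W\|_2^2+\|(\bH-\mu\I)\vx\|_2^2\right)\qquad\text{for all }\vx .
\end{equation}
So with probability at least $1-\delta$, this holds for every eigenvalue $\mu$.

Given $z$, let $\mu$ be a nearest eigenvalue. The spectral theorem gives $|z-\mu|\,\|\vx\|_2\le\|(\bH-z\I)\vx\|_2$. Hence $\|(\bH-\mu\I)\vx\|_2\le2\|(\bH-z\I)\vx\|_2$, and (\ref{eq:mu}) implies (\ref{eq:hautus}).

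The passage from (\ref{eq:hautus}) to (\ref{eq:obs}) is an argument of Burq and Zworski \cite{bz}; see also Miller \cite{miller}. Let $\chi(t)=\sin(\pi t/(9\Gamma))$ on $[0,9\Gamma]$ and $\chi(t)=0$ elsewhere. The function $\psi(t)=\chi(t)e^{-\mathrm{i}t\bH}\vx$ satisfies
\[ \psi'+\mathrm{i}\bH\psi=\chi'(t)e^{-\mathrm{i}t\bH}\vx . \]
The Fourier transform of the left side is $\mathrm{i}(\bH+\omega\I)\hat\psi(\omega)$. Apply (\ref{eq:hautus}) to $\hat\psi(\omega)$ with $z=-\omega$, integrate over $\omega$, and use Plancherel's theorem. Since $\int\chi^2=9\Gamma/2$, $\int(\chi')^2=\pi^2/(18\Gamma)$, and $|\chi|\le1$, we get
\[ \frac{9\Gamma}{2}\|\vx\|_2^2\le\Gamma^2\int_0^{9\Gamma}\left\|(e^{-\mathrm{i}t\bH}\vx)_W\right\|_2^2dt+\frac{2\pi^2\Gamma}{9}\|\vx\|_2^2 . \]
This gives (\ref{eq:obs}), because $9/2-2\pi^2/9>2$.
\end{proof}

For exact eigenvectors, bounded ratios within rows are enough, with no common scale for the different rows. To see this, let $\bH\in\mathcal{S}_{\mathbb{C}}(G)$ be Hermitian with $\kappa'=\kappa'(\bH)$, and fix an eigenvalue $\mu$. Call a vertex $u$ {\it light} if $\sum_v|\bH_{uv}|<|\mu|/2$. Shifting by $\mu$ can make the row growth large, but only in light rows. We therefore state the following result separately.

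\begin{prop}[Eigenvectors with bounded ratios within rows]\label{ratios}
Let $G$, $S$, $k$, and $W$ be as in Theorem \ref{main}, and fix a Hermitian $\bH\in\mathcal{S}_{\mathbb{C}}(G)$. With probability at least $1-\delta$, every eigenvector $\vx$ whose eigenvalue has no light vertex satisfies
\[ \|\vx\|_\infty\le[3\kappa'(\Delta+1)+2]^{\frac nk\ln\frac{8kn}\delta}\,\|\vx_W\|_2 . \]
\end{prop}

\begin{proof}
For such an eigenvalue $\mu$, each absolute row sum of $\bH-\mu\I$ is at most three times that of $\bH$. So $L(\bH-\mu\I)\le3\kappa'(\Delta+1)$. Apply part 2 of Theorem \ref{main} and a union bound over the eigenvalues.
\end{proof}

Proposition \ref{ratios} leaves out the eigenvalues that have light vertices, so the sentence introducing it and the sentence on Hermitian matrices in the abstract must be read with a restriction. The polynomial bound for {\it all} eigenvectors is proved under the hypothesis of Theorem \ref{eigen}: the absolute row sums are at most a constant times the smallest absolute value of an edge entry. This is stronger than bounded ratios within each row.

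\section{Constructions: Proof of Theorem \ref{lower}}

We turn an acyclic digraph into a graph with a small zero forcing set in such a way that every directed path can hide a large null vector. We then use a digraph whose long paths cannot all be blocked.

\subsection{A graph in which every directed path hides a null vector}

\begin{mydef}[Circuits and their graphs]
A {\it circuit} $C$ is a finite acyclic digraph in which every node, called a {\it gate}, has equal in-degree and out-degree $d\in\{1,2\}$. We allow parallel arcs, arcs with no tail ({\it inputs}), and arcs with no head ({\it outputs}).

A {\it slot} at a gate is a triple $(e,f,j)$, where $e$ enters the gate, $f$ leaves it, and $1\le j\le4/d$. Thus a gate has $4$ or $8$ slots, and each of its arcs occurs in exactly $4$ of them. For every arc $e$ from a gate $z$ to a gate $z'$, fix a bijection from the four slots at $z$ containing $e$ to the four slots at $z'$ containing $e$. If $a$ is sent to $b$, then $a$ is the {\it predecessor} of $b$. A slot with no predecessor is {\it initial}.

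The graph $G(C)$ has a {\it value vertex} $u_a$ and a {\it check vertex} $w_a$ for each slot $a$. Its edges are the pairs $\{u_a,w_b\}$ such that $a$ and $b$ are at the same gate (possibly $a=b$), or one of them is the predecessor of the other.
\end{mydef}

The graph $G(C)$ is bipartite. Its degrees are between $4$ and $10$, and the vertices of initial slots have degree at most $9$. There are four initial slots for each input.

\begin{prop}\label{zfs}
The vertices of the initial slots form a zero forcing set of $G(C)$.
\end{prop}

\begin{proof}
Process the gates in a topological order. Suppose that all vertices at a gate $z$ and at earlier gates are blue. A vertex at $z$ has at most one neighbor at a later gate, so it can force that neighbor if it is white. This colors both vertices of every slot whose predecessor is at $z$. When we reach the next gate, each of its slots is initial or has its predecessor at a processed gate. So all of its vertices are blue.
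\end{proof}

\begin{prop}\label{tent}
Let $z_0,\dots,z_r$ be the gates of a directed path in $C$. There are a real symmetric matrix $\A\in\mathcal{S}_{\mathbb{R}}(G(C))$ and a vector $\vx$ with $\A\vx=\vzero$ such that
\begin{enumerate}
\item $\A$ has zero diagonal, and its nonzero entries have absolute value in $[1/2,9]$;
\item $\vx$ vanishes on the check vertices, and $|\vx_v|\le1$ for every vertex $v$ at a gate off the path;
\item $\|\vx\|_\infty=2^{\lfloor r/2\rfloor}$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $e_i$ be the arc of the path from $z_{i-1}$ to $z_i$, and let $h_i=\min(i,r-i)$. For $0<i<r$, mark two slots of the form $(e_i,e_{i+1},j)$, and set $\vx$ equal to $2^{h_i}$ on their value vertices. Set $\vx$ equal to $1$ on all other value vertices and to $0$ on the check vertices. Parts 2 and 3 hold.

Consider a check vertex $w_b$, and let $u_a$ be a neighbor with the largest entry, say $\mu$. We claim that another neighbor has entry at least $\mu/2$. This is clear if $\mu=1$. Otherwise $a$ is a marked slot at some $z_i$. The arcs of $a$ lie on the path, so $b$ is at a gate $z_j$ with $|i-j|\le1$. That gate has two value vertices with entry $2^{h_j}\ge\mu/2$. Both are adjacent to $w_b$, and at least one differs from $u_a$. This proves the claim.

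So the sum $\nu$ of the entries at the neighbors of $w_b$ other than $u_a$ lies in $[\mu/2,9\mu]$. Give the edge $\{u_a,w_b\}$ weight $-\nu/\mu$, and give the other edges at $w_b$ weight $1$. Every edge has exactly one check vertex, so this defines a symmetric matrix $\A$ satisfying part 1. The rows of check vertices annihilate $\vx$ by construction. The rows of value vertices do so because $\vx$ vanishes on the check vertices.
\end{proof}

\subsection{Digraphs whose long paths cannot be blocked}

The {\it depth} of an acyclic digraph is the length of a longest directed path. Sparse digraphs that keep large depth after deletions go back to Erd\H{o}s, Graham, and Szemer\'edi \cite{egs}. We use the following result.

\begin{theorem}[Schnitger (1983) \cite{schnitger}]\label{sch}
For every $0<a<1$ there are acyclic digraphs $D_j$ of bounded degree with $O(j2^j)$ nodes such that $\Omega(j2^j)$ arcs must be deleted to reduce the depth of $D_j$ to $2^{aj}$. The implied constants may depend on $a$.
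\end{theorem}

\begin{prop}\label{robust}
For every $0<\eta<1$ there is $0<\alpha<1$ such that, for all sufficiently large $M$, there is an acyclic digraph $D$ with the following properties. It has $m$ arcs, where $\alpha M\le m\le M$. It has no isolated node, and all in-degrees and out-degrees are at most $2$. After the deletion of any set of at most $\alpha m$ arcs, it has a directed path with at least $m^{1-\eta}$ arcs.
\end{prop}

\begin{proof}
Apply Theorem \ref{sch} with $a=1-\eta/2$ and discard isolated nodes. The digraph $D_j$ has $\Theta(j2^j)$ arcs. Replace each node of total degree $d$ by a directed path on $d$ nodes. Attach its arcs one to each new node, with all entering arcs before all leaving arcs. The new digraph is acyclic, has in-degrees and out-degrees at most $2$, and has $m=\Theta(j2^j)$ arcs.

Suppose $q$ arcs of the new digraph are deleted. In $D_j$, delete the corresponding original arcs, and also all arcs at each node whose replacement path lost an arc. This removes $O(q)$ arcs. Every remaining path of $D_j$ lifts to a remaining path of the new digraph that is at least as long. If $q\le\alpha m$ with $\alpha$ small and $j$ large, we obtain a path of length at least $2^{(1-\eta/2)j}\ge m^{1-\eta}$. Since $m=\Theta(j2^j)$, after decreasing $\alpha$ we can choose $j$ so that $\alpha M\le m\le M$.
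\end{proof}

\subsection{The graph and the two lower bounds}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\eta=\beta/5$. Throughout the proof, $c$ is sufficiently small in terms of $\beta$, so both $k$ and $n/k$ are large. Take $\alpha$ and a digraph $D$ with $m$ arcs from Proposition \ref{robust}, using $M=k^{1-3\eta}$. Put
\[ K=\lceil k^\eta\rceil,\qquad J=\left\lceil\frac{64k}{\alpha Km}\right\rceil,\qquad s=\left\lfloor\frac{n}{40KJm}\right\rfloor . \]
Since $Km\le k$, we have
\begin{equation}\label{eq:param}
\frac{64k}\alpha\le KJm\le\frac{65k}\alpha\qquad\text{and}\qquad s\ge\frac{\alpha n}{5200k}\ge1 .
\end{equation}

\medskip
\textbf{The graph.} Add inputs and outputs to $D$ until every node has in-degree and out-degree $2$. The numbers of inputs and of outputs are both $2|V(D)|-m\le3m$. Subdivide each of the $m$ original arcs with $s$ new gates. Take $J$ copies of the result, and join the outputs of each copy but the last bijectively to the inputs of the next. This gives a circuit $C$ with at most $3m$ inputs. It has at most $J(16m+4sm)\le20Jms$ slots.

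Take $K$ disjoint copies of $G(C)$, which we call {\it blocks}. Together they have at most $40KJms\le n$ vertices. Add a path through the check vertices of all initial slots of all blocks. Extend this path at one end by a tail of new vertices until there are $n$ vertices. Call the resulting graph $G$.

We have $\Delta\le11$. The vertices at one gate induce a connected graph, and following predecessors leads from any slot to an initial slot. So $G$ is connected.

Color the vertices of all initial slots, and also the far end of the tail if the tail is nonempty. The tail is forced first. After that, every added edge has two blue ends, and Proposition \ref{zfs} applies in each block. Therefore
\[ Z(G)\le24Km+1\le k^{1-\eta}. \]

\medskip
\textbf{The matrices.} Choose a directed path of $C$ for each block, and use the matrix from Proposition \ref{tent} on that block. Give the added edges weight $1$, and keep the diagonal zero. The resulting matrix $\A$ belongs to $\mathcal{A}$. No added edge meets a value vertex, so the null vector of each block, extended by zero, is a null vector of $\A$.

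Now let $W$ be any set of at most $2k$ vertices. There are $KJ$ copies of $D$ in the construction. Call an arc in one of them {\it touched} if $W$ contains a vertex at one of the $s+2$ gates of its subdivision, including the two end gates. Call a directed path in a copy of $D$ {\it clean} if it has no touched arc. If the path chosen for some block is the subdivision of a clean path with $\ell\ge1$ arcs, then Proposition \ref{tent} gives
\begin{equation}\label{eq:clean}
\err(\A,W)\ge2^{\lfloor(s+1)\ell/2\rfloor}\ge2^{s\ell/2}.
\end{equation}

Each vertex of $W$ touches at most four arcs. By (\ref{eq:param}), at most $8k\le\alpha KJm/8$ arcs are touched in all. Call a copy of $D$ {\it good} if at most $\alpha m/2$ of its arcs are touched. Then at least three quarters of the copies are good.

\medskip
\textbf{Part 1.} A good copy contains a clean path with $\ell\ge m^{1-\eta}$ arcs. Choose it for its block, and choose arbitrary paths for the other blocks. Since $m^{1-\eta}\ge\alpha k^{1-4\eta}$, (\ref{eq:param}) gives
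\[ \frac{s\ell}{2}\ge\frac{\alpha^2}{10400}\,n\,k^{-4\eta}\ge n\,k^{-\beta}. \]
The error bound follows from (\ref{eq:clean}). The bound on the propagation time follows from (\ref{eq:kl}), because $\kappa'(\A)\Delta\le198<2^8$.

\medskip
\textbf{Part 2.} Let $\ell=\lfloor\frac\eta2\log_2k\rfloor$, so that $1\le\ell\le m^{1-\eta}$. In a good copy, more than $\alpha m/2$ arcs are first arcs of clean paths of length $\ell$. Otherwise, deleting these arcs and the touched arcs would remove at most $\alpha m$ arcs and destroy every path of length $\ell$, contrary to Proposition \ref{robust}. On the other hand, $D$ has at most $m2^\ell\le mk^{\eta/2}$ directed paths of length $\ell$. So in a good copy, at least a fraction $\frac\alpha2k^{-\eta/2}$ of these paths are clean.

Choose $\A$ at random as follows. Independently for each block, pick one of its $J$ copies of $D$ uniformly, and then pick a directed path of length $\ell$ in that copy uniformly. This distribution does not depend on $W$. If $g_i$ is the fraction of good copies in block $i$, then $\sum_ig_i\ge3K/4$. Hence, for every fixed $W$, the probability that no chosen path is clean is at most
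\[ \prod_{i=1}^K\left(1-\frac\alpha2\,g_i\,k^{-\eta/2}\right)\le\exp\left(-\frac{3\alpha}8k^{\eta/2}\right)\le\frac1k . \]
When some chosen path is clean, (\ref{eq:param}) and (\ref{eq:clean}) give $\err(\A,W)\ge k^{cn/k}$.

Finally, let $W$ have any distribution, and draw $\A$ independently of $W$. The event $\err(\A,W)<k^{cn/k}$ has probability at most $1/k$. By averaging, it has probability at most $1/k$ for at least one fixed value of $\A$.
\end{proof}

\section{Discussion}

The throttling objective is $|W|+pt(G,W)$. By (\ref{eq:kl}), its second term bounds the exponent of the error, so a natural replacement is $|W|+\log_\Lambda\err(\A,W)$. Take a minimum zero forcing set and add $k=\lceil\sqrt{n\ln n}\,\rceil$ random vertices, or all remaining vertices if there are fewer. By Theorem \ref{main}, for every graph and every fixed matrix, the new objective is at most
\[ Z(G)+O\left(\sqrt{n\log n}\right) \]
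with probability at least $1-1/n$. Part 2 of Theorem \ref{lower}, with the same $k$, shows that this order cannot be improved in general. In contrast, part 1 with $k=\lfloor cn\rfloor$ gives, for large $n$, graphs of bounded degree on which $|W|+pt(G,W)\ge Z(G)+n^{1-\beta}/8$ for every zero forcing set $W$.

The proof of Theorem \ref{eigen} uses the Hermitian hypothesis to reduce all shifts $z$ to the $n$ eigenvalues. For a general matrix with the same bounds on its entries, our method gives (\ref{eq:mu}) for any one shift of absolute value at most $\rho$. Does a polynomial bound hold for all shifts at once when $k/n$ is fixed?

Theorem \ref{lower} matches Theorem \ref{main} up to a constant factor in the exponent, and Section \ref{sec:constant} identifies the constant for uniform sampling. We do not know whether a distribution adapted to $G$ can always achieve a smaller constant. We also do not know whether the maximum degree $11$ in Theorem \ref{lower} can be lowered to $3$.

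\end{document}
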